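\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\bn}{\mathbf n}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\R}{\mathbb R}
\newcommand{\ZN}{\mathbb Z_N}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}
\newcommand{\NC}{\mathcal N}
\newcommand{\proj}{\mathcal P}
\newcommand{\kx}{\kappa_{\mathbf x}}
\newcommand{\ky}{\kappa_{\mathbf y}}
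\newcommand{\mx}{\mu_{\mathbf x}}
\newcommand{\my}{\mu_{\mathbf y}}
\newcommand{\Dx}{D_{\mathbf x}}
\newcommand{\Dy}{D_{\mathbf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\bf Optimal Algorithms for Monotone Games:\\ Minimax Acceleration without the Zero-Sum Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LJJ} showed that smooth strongly-convex-strongly-concave minimax problems can be solved with $O(\sqrt{\kx\ky}\log^3(1/\epsilon))$ gradient evaluations, and \citet{KG} removed two of the logarithms. Both results concern zero-sum games. For general-sum strongly monotone games, the best bound we know of is $O((\kx+\ky)\log(1/\epsilon))$. We prove that the accelerated rate does not need the zero-sum assumption: every smooth two-player game that is strongly monotone, with condition numbers $\kx$ and $\ky$, can be solved with
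\[
O\Big(\sqrt{\kx\ky}\,\big(1+|\log(\kx/\ky)|\big)\log\tfrac{\kx+\ky}{\epsilon}\Big)
\]
gradient evaluations. We also prove a lower bound for deterministic algorithms that matches this up to an absolute constant at high accuracy, including the factor $1+|\log(\kx/\ky)|$. On zero-sum games the factor disappears from our upper bound. The main tool is a substitute for cyclic monotonicity, which we obtain by extending a cycle of iterates harmonically to a disc. Accelerated rates follow for games with one or no strongly monotone player, and for games with many players.
\end{abstract}

\section{Introduction}
Let $\X\subseteq\R^m$ and $\Y\subseteq\R^n$ be nonempty compact convex sets, and let $f_1$ and $f_2$ be the losses of two players. We seek a Nash equilibrium of the game
\begin{equation}\label{eq:game}
\min_{\x\in\X} f_1(\x,\y),\qquad \min_{\y\in\Y} f_2(\x,\y).
\end{equation}
A gradient evaluation at $\z=(\x,\y)$ returns $F(\z)=(\nabla_{\x}f_1(\z),\nabla_{\y}f_2(\z))$. We assume that $F$ is $\ell$-Lipschitz and that
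\begin{equation}\label{eq:mono}
\ip{F(\z)-F(\z')}{\z-\z'}\ \ge\ \mx\|\x-\x'\|^2+\my\|\y-\y'\|^2\qquad\text{for all }\z,\z'\in\X\times\Y,
\end{equation}
and we write $\kx=\ell/\mx$ and $\ky=\ell/\my$. Condition~\eqref{eq:mono} is a quantitative form of the condition of \citet{Rosen}, and monotone games are a standard model in equilibrium computation \citep{FP}. The minimax problem $\min_{\x}\max_{\y}f(\x,\y)$ is the case $f_1=f=-f_2$. There~\eqref{eq:mono} says exactly that $f$ is $\mx$-strongly convex in $\x$ and $\my$-strongly concave in $\y$.

Classical methods for variational inequalities solve~\eqref{eq:game} with $\tilde O(\kx+\ky)$ evaluations \citep{Tseng,NS}. The main theorem of \citet{LJJ} lowers this to $\tilde O(\sqrt{\kx\ky})$ for minimax problems. For that class nothing is left to gain beyond constants, because the $O(\sqrt{\kx\ky}\log(1/\epsilon))$ bound of \citet{KG} meets the lower bounds of \citet{Ibrahim} and \citet{ZHZ}.

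These accelerated methods rely on the fact that the players share one objective. For example, \citet{LJJ} apply momentum to the convex function $\max_{\y}f(\cdot,\y)$. A general-sum game has no such function: when the best response of one player is substituted into the gradient of the other, the resulting map is in general not a gradient. This leads to the following question.
\begin{center}
\textbf{Does the rate $\sqrt{\kx\ky}$ require the game to be zero-sum?}
\end{center}

We show that it does not, and that the zero-sum assumption is worth exactly the factor
\[
\Lambda=1+|\log(\kx/\ky)|.
\]
Our first contribution is a deterministic algorithm that solves every game satisfying~\eqref{eq:mono} with $O(\Lambda\sqrt{\kx\ky}\log((\kx+\ky)/\epsilon))$ evaluations, all at feasible points (Theorem~\ref{thm:main}). Compared with the main theorem of \citet{LJJ}, this is a smaller bound on a larger class. To the best of our knowledge it is the first improvement on $\tilde O(\kx+\ky)$ for the whole class, and the gain is polynomial. On zero-sum games the same algorithm works with $\Lambda$ replaced by $1$, so the theorem also contains the known optimal minimax rate. As consequences we obtain an $\tilde O(\epsilon^{-1/2})$ rate when $\my=0$, and a rate for many players that depends on the geometric mean of the two largest condition numbers.

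Our second contribution is a matching lower bound for deterministic algorithms (Theorem~\ref{thm:lower}). It holds already for quadratic losses, and it shows that general-sum games are strictly harder than zero-sum games with the same parameters. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Gradient evaluations needed for an $\epsilon$-Nash equilibrium. Here $\Lambda=1+|\log(\kx/\ky)|$, and problem parameters inside $\log(1/\epsilon)$ are suppressed.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|}\hline
\textbf{Class} & \textbf{Reference} & \textbf{Complexity}\\ \hline
Zero-sum, $\mx,\my>0$ & \citet{LJJ} & $O(\sqrt{\kx\ky}\log^3(1/\epsilon))$\\
& \citet{KG} & $O(\sqrt{\kx\ky}\log(1/\epsilon))$\\
& Theorem~\ref{thm:main} & $O(\sqrt{\kx\ky}\log(1/\epsilon))$\\
& \citet{ZHZ} & $\Omega(\sqrt{\kx\ky}\log(1/\epsilon))$\\ \hline\hline
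General-sum, $\mx,\my>0$ & \citet{Tseng} & $O((\kx+\ky)\log(1/\epsilon))$\\
& \textbf{Theorem~\ref{thm:main}} & $O(\Lambda\sqrt{\kx\ky}\log(1/\epsilon))$\\
& \textbf{Theorem~\ref{thm:lower}} & $\Omega(\Lambda\sqrt{\kx\ky}\log(1/\epsilon))$\\ \hline\hline
General-sum, $\my=0$ & \citet{Tseng}, regularized & $\tilde O(\kx+\ell\Dy^2/\epsilon)$\\
& \textbf{Corollary~\ref{cor:one}} & $\tilde O(\Dy\sqrt{\kx\ell/\epsilon})$\\ \hline\hline
General-sum, $\mx=\my=0$ & \citet{Tseng}, regularized & $\tilde O(\ell(\Dx^2+\Dy^2)/\epsilon)$\\
& \textbf{Corollary~\ref{cor:none}} & $\tilde O(\ell\Dx\Dy/\epsilon)$\\ \hline
\end{tabular}
\end{table}

\section{Related work}
For minimax problems, the bound of \citet{LJJ} was refined by \citet{WL}, who distinguish the smoothness constants of the two blocks and of the coupling. \citet{KG} obtained the optimal order, and \citet{ZX} give a near-optimal single-loop method. \citet{Pod} recently determined the optimal dependence on all the block constants for nonlinear couplings. Lower bounds without strong concavity are due to \citet{OX}. All of this work assumes that the game is zero-sum.

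For general-sum games, the closest work we know is that of \citet{LSC}, who draw attention to the gap between $\sqrt{\kx\ky}$ and $\kx+\ky$. They assume that $f_1+f_2$ is jointly convex and that $f_1-f_2$ is strongly-convex-strongly-concave, which implies~\eqref{eq:mono}. They reduce the game to a sequence of zero-sum problems. This improves on $\tilde O(\kx+\ky)$ when the game is nearly zero-sum, in the sense that the smoothness constant of $f_1+f_2$ is small compared with $\mx+\my$. We need neither the convexity nor the smallness of $f_1+f_2$.

Several of our tools have a long history. Cyclic monotonicity characterizes gradients of convex functions \citep{Rock66}, and \citet{BH} studied its relaxations to angle-bounded operators. Combining inequalities between iterates through a diagonally dominant multiplier, and factoring the multiplier into causal and anticausal parts, comes from control theory \citep{ZF}. \citet{LRP} brought such multipliers into optimization. We use the formula of \citet{Douglas} for the energy of a harmonic extension. Our outer loop is the proximal point method \citep{Rock76}, and its warm start is the reflected point familiar from \citet{Mal}. The lower bound follows the chain and resisting-oracle scheme of \citet{NY}, \citet{Nes} and \citet{ZHZ}, with a new coupling matrix. Corollaries~\ref{cor:one} and~\ref{cor:none} use the same regularization as \citet{LJJ}.

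\section{Preliminaries}
\paragraph{Notation.} Let $\Z=\X\times\Y$. The sets $\X$, $\Y$, $\Z$ have diameters $\Dx$, $\Dy$, $D$, so that $D^2=\Dx^2+\Dy^2$. We write $\proj_{\X}$ for the Euclidean projection onto $\X$ and $\NC_{\X}(\x)$ for the normal cone, and likewise for $\Y$ and $\Z$. The blocks of a map $F$ are $F_{\x}$ and $F_{\y}$. Logarithms are natural. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms. In the upper bounds we assume that $\Z$ has nonempty interior. This loses nothing, since we may pass to the affine hulls of $\X$ and $\Y$ and project $F$ onto their direction spaces.

\subsection{Monotone games}
The upper bound uses the gradient structure of only one player, the one with the larger condition number.

\begin{definition}
A map $F:\Z\to\R^m\times\R^n$ is a \textbf{game field} if $F_{\x}(\cdot,\y)$ is the gradient of a function for every $\y\in\Y$. It is \textbf{zero-sum} if $F=(\nabla_{\x}f,-\nabla_{\y}f)$ for a continuously differentiable $f$. It is \textbf{$(\mx,\my)$-monotone} if~\eqref{eq:mono} holds, and \textbf{monotone} if it is $(0,0)$-monotone.
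\end{definition}

The field of a two-player game is a game field for either ordering of the players. When both moduli are positive we therefore assume $0<\mx\le\my\le\ell$. A Lipschitz $(\mx,\my)$-monotone field then has a unique \emph{equilibrium}, that is, a point $\z^\star$ with $0\in F(\z^\star)+\NC_{\Z}(\z^\star)$ \citep{FP}.

\subsection{Optimality measure}
\begin{definition}
A point $(\x,\y)\in\Z$ is an \textbf{$\epsilon$-Nash equilibrium} of~\eqref{eq:game} if
\[
\Big(f_1(\x,\y)-\min_{\x'\in\X}f_1(\x',\y)\Big)+\Big(f_2(\x,\y)-\min_{\y'\in\Y}f_2(\x,\y')\Big)\le\epsilon .
\]
\end{definition}
In a zero-sum game the left side is the duality gap, so this is the notion of an $\epsilon$-saddle point in \citet{LJJ}. In a monotone game each loss is convex in its player's own variable. Hence the left side is at most
\[
\Gap(\z)=\max_{\z'\in\Z}\ip{F(\z)}{\z-\z'}.
\]
The following standard lemma relates these measures to the distance from $\z^\star$.

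\begin{lemma}\label{lem:gap}
Let $F$ be $\ell$-Lipschitz and $(\mx,\my)$-monotone with $0<\mx\le\my\le\ell$. Let $\z\in\Z$ and $\z^+=\proj_{\Z}(\z-F(\z)/\ell)$.
\begin{enumerate}
\item[(a)] $\Gap(\z^+)\le6\ell D\|\z-\z^\star\|$.
\item[(b)] If $F$ is the field of~\eqref{eq:game} and $\z$ is an $\epsilon$-Nash equilibrium, then $\|\z-\z^\star\|\le3\kx\sqrt{2\epsilon/\ell}$.
\end{enumerate}
\end{lemma}

\section{Algorithm Components}\label{sec:comp}
Throughout this section $N\ge N_0:=5\cdot10^4$ is an integer. We have not tried to optimize constants. For $t$ in $\ZN$ or in $\R/N\mathbb Z$, let $|t|$ be the distance from $t$ to $0$ along the cycle. For distinct $k,l\in\ZN$ put
\begin{equation}\label{eq:c}
c_{kl}=2\cdot\mathbf 1\{|k-l|=1\}+\frac{4\gamma}{|k-l|^2},\qquad\text{where}\quad\gamma=\frac1{100\log N}.
\end{equation}
Sums over $\{k,l\}$ run over unordered pairs of distinct elements of $\ZN$.

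\subsection{A cycle inequality for games}
Proofs of acceleration telescope function values along the iterates. In a zero-sum game, telescoping $f$ around a cycle shows that the left side of~\eqref{eq:cycle} below is nonnegative. Our first component bounds how negative it can be in a general-sum game. For a field $G$ write $\sigma(\z,\z')=\ip{G(\z)-G(\z')}{\z-\z'}$.

\begin{theorem}\label{thm:cycle}
Let $G$ be a $\lambda$-Lipschitz monotone game field and let $\Gamma=2\lambda/\gamma^2$. Then all points $\z_k=(\x_k,\y_k)\in\Z$, $k\in\ZN$, satisfy
\begin{multline}\label{eq:cycle}
\sum_{k}\Big(\ip{G_{\x}(\z_k)}{\x_k-\x_{k-1}}+\ip{G_{\y}(\z_k)}{\y_k-\y_{k+1}}\Big)\\
\ge-\sum_{\{k,l\}}c_{kl}\Big(\sigma(\z_k,\z_l)+\Gamma\|\y_k-\y_l\|^2\Big)-\frac{\lambda}{N^4}\sum_k\|\z_k-\z_0\|^2 .
\end{multline}
If $G$ is zero-sum, then~\eqref{eq:cycle} also holds with $\Gamma=4\lambda$.
\end{theorem}

Apart from the negligible last term, the right side does not charge for the movement $\|\x_k-\x_l\|^2$, which is large in an accelerated method. The movement of $\y$ is charged, and a proximal term in $\y$ will pay for it. The terms $\sigma(\z_k,\z_l)$ will be paid for by the choice of momentum coefficients.

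\subsection{Momentum coefficients}
Let $w_{kl}=\mathbf 1\{l=k-1\}+2c_{kl}$, and define a circulant matrix $C$, indexed by $\ZN$, by
\begin{equation}\label{eq:C}
(Cu)_k=\frac{u_k}{N}+\sum_{l\ne k}w_{kl}(u_k-u_l).
\end{equation}
Let $s_k=|k|$, and define the $(N-1)\times(N-1)$ matrix
\begin{equation}\label{eq:M}
M_{kl}=\min\{s_k,s_l\}^2\,C_{kl},\qquad 1\le k,l\le N-1 .
\end{equation}

\begin{lemma}\label{lem:fact}
There is a factorization $M=UL$ in which $U$ is upper triangular with unit diagonal and $L$ is lower triangular with positive diagonal. With $a_k=\sum_lL_{kl}$ and $p_k=a_k/L_{kk}$, we have $0<p_k\le100/s_k$ for every $k$.
\end{lemma}

The factors depend only on $N$ and are computed once by Gaussian elimination. The number $p_k$ corresponds to the weight $2/(k+1)$ in Nesterov's method. The lemma needs the first moment $\gamma\sum_{l\ne k}1/|k-l|$ of the long-range weights to be a small constant. This is why $\gamma$ has order $1/\log N$, and it is the source of the factor $\Lambda$.

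\subsection{Accelerated solver for proximal steps}
Set
\begin{equation}\label{eq:par}
\eta=\frac1{3\cdot10^6\,\ell},\qquad \alpha=\frac{800}{\eta N^2},\qquad \beta=\frac{16\ell}{\gamma^2}\quad(\text{or }\beta=32\ell\text{ if $F$ is zero-sum}).
\end{equation}
Since $N\ge N_0$, we have $\alpha\le\ell$. Let $W(\x,\y)=(\alpha\x,\beta\y)$ and $\|\z\|_W^2=\alpha\|\x\|^2+\beta\|\y\|^2$. The \emph{proximal point} $R(\bar\z)$ is the unique solution $\z$ of
\begin{equation}\label{eq:prox}
0\in F(\z)+W(\z-\bar\z)+\NC_{\Z}(\z).
\end{equation}
In this subproblem the $\y$-block is well conditioned and the $\x$-block has condition number $O(N^2)$. Algorithm~\ref{alg:inner} alternates a fixed-point step in $\y$ with a momentum step in $\x$. The momentum involves past iterates through $L$ and past gradient mappings through $U$.

\begin{algorithm}[t]
\caption{\textsc{Game-AGD}$(F,\bar\z,\z_0)$}\label{alg:inner}
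\begin{algorithmic}[1]
\STATE \textbf{Input:} center $\bar\z=(\bar\x,\bar\y)$ and starting point $\z_0=(\x_0,\y_0)\in\Z$.
\STATE \textbf{Initialize:} $\bv_0\leftarrow\x_0$ and $h_k\leftarrow\eta a_kp_k$ for all $k$.
\FOR{$k=1,\dots,N-1$}
\STATE $\tilde\x_k\leftarrow p_k\bv_{k-1}-\sum_{1\le l<k}(L_{kl}/L_{kk})\x_l$ \ and \ $\hat\x_k\leftarrow\proj_{\X}(\tilde\x_k)$.
\STATE $\y_k\leftarrow\proj_{\Y}\big(\bar\y-F_{\y}(\hat\x_k,\y_{k-1})/\beta\big)$.
\STATE $\mathbf m_k\leftarrow-\sum_{1\le l<k}U_{lk}\g_l$.
\STATE $\x_k\leftarrow\proj_{\X}\big(\tilde\x_k-h_k[F_{\x}(\hat\x_k,\y_k)+\alpha(\hat\x_k-\bar\x)-\mathbf m_k]\big)$.
\STATE $\g_k\leftarrow\mathbf m_k+(\tilde\x_k-\x_k)/h_k$ \ and \ $\bv_k\leftarrow\bv_{k-1}+(\x_k-\tilde\x_k)/p_k$.
\ENDFOR
\STATE \textbf{Output:} $\sum_ks_k^2\,(\hat\x_k,\y_k)\big/\sum_ks_k^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inner}
Let $F$ be an $\ell$-Lipschitz monotone game field. Algorithm~\ref{alg:inner} evaluates $F$ at fewer than $2N$ points of $\Z$, and its output $\z^{\rm out}\in\Z$ satisfies
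\[
\|\z^{\rm out}-R(\bar\z)\|_W\le\tfrac15\|\z_0-R(\bar\z)\|_W .
\]
\end{theorem}

\subsection{Proximal point method with extrapolated warm starts}
Solving each proximal step to high accuracy would cost another logarithm. The last component shows that a constant-factor reduction of the error is enough, provided that each solve starts from an extrapolated point.

\begin{theorem}\label{thm:outer}
Let $F$ be $\ell$-Lipschitz and $(\mx,\my)$-monotone with $0<\mx\le\my\le\ell$, and let $\nu=\min\{\mx/\alpha,\my/\beta\}$. Suppose that $\z_{-1}=\z_0,\z_1,\z_2,\ldots\in\Z$ satisfy
\[
\|\z_{t+1}-R(\z_t)\|_W\le\tfrac15\big\|\proj_{\Z}(2\z_t-\z_{t-1})-R(\z_t)\big\|_W\qquad(t\ge0).
\]
Then $\|\z_T-\z^\star\|_W\le(2/\nu)(1+\nu)^{-T/2}\|\z_0-\z^\star\|_W$ for all $T\ge0$.
\end{theorem}

\section{Accelerating Monotone Games}\label{sec:main}
We first treat the strongly monotone case and then derive the other cases from it.

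\subsection{Strongly monotone setting}
Algorithm~\ref{alg:outer} runs the proximal point method with Algorithm~\ref{alg:inner} as its solver.

\begin{algorithm}[t]
\caption{\textsc{Game-PPA}$(F,\z_0,\ell,\mx,\my,T)$}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\Lambda\leftarrow1+\log(\kx/\ky)$, or $\Lambda\leftarrow1$ if $F$ is zero-sum; $N\leftarrow\max\{N_0,\lceil\sqrt{\kx/\ky}/\Lambda\rceil\}$; $\eta,\alpha,\beta$ as in~\eqref{eq:par}; $\z_{-1}\leftarrow\z_0\in\Z$.
\FOR{$t=0,\dots,T-1$}
\STATE $\z_{t+1}\leftarrow\textsc{Game-AGD}\big(F,\ \z_t,\ \proj_{\Z}(2\z_t-\z_{t-1})\big)$.
\ENDFOR
\STATE \textbf{Output:} $\proj_{\Z}(\z_T-F(\z_T)/\ell)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F$ be an $\ell$-Lipschitz, $(\mx,\my)$-monotone game field with $0<\mx\le\my\le\ell$, and let $0<\epsilon\le\ell D^2$. With $T$ given by~\eqref{eq:T}, Algorithm~\ref{alg:outer} returns a point $\hat\z$ with $\Gap(\hat\z)\le\epsilon$ after
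\[
O\left(\sqrt{\kx\ky}\,\Big(1+\log\frac{\kx}{\ky}\Big)\log\frac{(\kx+\ky)\,\ell(\Dx^2+\Dy^2)}{\epsilon}\right)
\]
evaluations of $F$. For the game~\eqref{eq:game}, $\hat\z$ is therefore an $\epsilon$-Nash equilibrium. If $F$ is zero-sum, the factor $1+\log(\kx/\ky)$ can be omitted.
\end{theorem}

To see where the rate comes from, note that the outer loop contracts by a constant factor every $1/\nu=O(\kx/N^2+\Lambda^2\ky)$ steps, and that each step costs $O(N)$ evaluations. Our choice of $N$ balances the two terms of the product. The theorem counts gradient evaluations. The remaining cost is one factorization of $M$, together with $O(N)$ vector operations and three projections per inner iteration.

Some structure in the $\x$-block is necessary. If $F_{\x}$ could be an arbitrary strongly monotone map of $\x$, it could encode a minimax problem with both condition numbers equal to $\kx$. Such a problem needs $\Omega(\kx\log(1/\epsilon))$ evaluations \citep{ZHZ}.

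\subsection{One strongly monotone player}
When $\my=0$, we add a small quadratic to $f_2$ and apply Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:one}
Suppose that the field of~\eqref{eq:game} is $\ell$-Lipschitz and $(\mx,0)$-monotone with $0<\mx\le\ell$, and let $0<\epsilon\le\ell\Dy^2$. An $\epsilon$-Nash equilibrium can be found with
\[
O\left(\Dy\sqrt{\frac{\kx\ell}{\epsilon}}\,\log^2\frac{2\kx\ell D^2}{\epsilon}\right)
\]
gradient evaluations.
\end{corollary}

\subsection{Monotone setting}
When both moduli vanish, we regularize both losses.

\begin{corollary}\label{cor:none}
Suppose that the field of~\eqref{eq:game} is $\ell$-Lipschitz and monotone, and let $0<\epsilon\le\ell\min\{\Dx^2,\Dy^2\}$. An $\epsilon$-Nash equilibrium can be found with
\[
O\left(\frac{\ell\Dx\Dy}{\epsilon}\log^2\frac{2\ell D^2}{\epsilon}\right)
\]
gradient evaluations.
\end{corollary}

Up to logarithms, both corollaries match the zero-sum lower bounds of \citet{OX}.

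\subsection{Many players}
Theorem~\ref{thm:main} does not require $F_{\y}$ to be a gradient, so $\y$ may collect several players.

\begin{corollary}\label{cor:many}
Consider a game with $P\ge2$ players and compact convex strategy sets whose product has diameter $D$. Suppose that $F=(\nabla_{\z_i}f_i)_{i\le P}$ is $\ell$-Lipschitz and that $\ip{F(\z)-F(\z')}{\z-\z'}\ge\sum_i\mu_i\|\z_i-\z_i'\|^2$, where $0<\mu_1\le\dots\le\mu_P\le\ell$. Let $\kappa_i=\ell/\mu_i$ and $0<\epsilon\le\ell D^2$. A point at which the gains from unilateral deviation sum to at most $\epsilon$ can be found with
\[
O\left(\sqrt{\kappa_1\kappa_2}\,\Big(1+\log\frac{\kappa_1}{\kappa_2}\Big)\log\frac{2\kappa_1\ell D^2}{\epsilon}\right)
\]
evaluations of $F$.
\end{corollary}

\section{A Matching Lower Bound}
We consider deterministic algorithms that know $\ell$, $\mx$, $\my$ and the strategy sets, and that learn about the game by evaluating $F$. The queries and the output may be arbitrary functions of the earlier answers.

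\begin{theorem}\label{thm:lower}
Let $\kx\ge\ky\ge200$ and $\ell,\epsilon>0$. Consider all two-player games with quadratic losses on Euclidean unit balls, in all dimensions, whose field is $\ell$-Lipschitz and $(\ell/\kx,\ell/\ky)$-monotone. If a deterministic algorithm finds an $\epsilon$-Nash equilibrium of every such game with at most $K$ gradient evaluations, then
\[
K\ \ge\ \frac{\sqrt{\kx\ky}}{2160}\Big(1+\log\frac{\kx}{\ky}\Big)\log\frac{\ell}{288\,\kx^2\,\epsilon}.
\]
\end{theorem}

For $\epsilon\le\ell\kx^{-4}$, Theorems~\ref{thm:main} and~\ref{thm:lower} together show that the deterministic complexity of strongly monotone games on unit balls with $\kx\ge\ky\ge200$ is
\[
\Theta\Big(\sqrt{\kx\ky}\,\big(1+\log(\kx/\ky)\big)\log(\ell/\epsilon)\Big).
\]
The hard game couples coordinates at distance $j$ with weight $1/j^2$, which is the kernel that appears in~\eqref{eq:c}. Its first moment is again the source of the logarithm.

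\section{Conclusions}
The accelerated rate for minimax optimization extends to all strongly monotone two-player games. The price is the factor $1+|\log(\kx/\ky)|$, and deterministic algorithms cannot avoid it. Our lower bound does not cover randomized algorithms, or oracles that also return the cross-gradients $\nabla_{\y}f_1$ and $\nabla_{\x}f_2$. We leave both cases open. It would also be useful to attain the same rate with small constants and a bounded number of stored vectors.

\appendix

\section{Proofs for Algorithm Components}
For a field $G$, consider the differential form $\omega=\ip{G_{\x}}{d\x}-\ip{G_{\y}}{d\y}$. If $G$ is zero-sum, then $\omega=df$. We need the following structural lemma, which is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:struct}
Let $G$ be a $\lambda$-Lipschitz monotone game field, and put
\[
\rho(\z,\z')=\sigma(\z,\z')+(2\lambda/\gamma^2)\|\y-\y'\|^2 .
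\]
\begin{enumerate}
\item[(a)] Every Lipschitz loop $\z:\R/N\mathbb Z\to\Z$ satisfies
\[
\Big|\oint\omega\Big|\le\frac\gamma2\iint\frac{\rho(\z(s),\z(t))}{|s-t|^2}\,ds\,dt .
\]
\item[(b)] For $\z,\z'\in\Z$, the integral of $\omega$ along the segment from $\z$ to $\z'$ is at most
\[
\ip{G_{\x}(\z')}{\x'-\x}+\ip{G_{\y}(\z)}{\y-\y'}+\sigma(\z,\z')+\lambda\|\y-\y'\|^2 .
\]
\item[(c)] For $\z,\z'\in\Z$, we have $\|G_{\x}(\z)-G_{\x}(\z')\|^2\le2\lambda\sigma(\z,\z')+8\lambda^2\|\y-\y'\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:cycle}}
Consider the closed polygon with vertices $\z_0,\z_1,\dots,\z_{N-1}$. Summing Lemma~\ref{lem:struct}(b) over its sides shows that the left side of~\eqref{eq:cycle} is at least
\[
\oint\omega-\sum_k\Big(\sigma(\z_{k-1},\z_k)+\lambda\|\y_{k-1}-\y_k\|^2\Big).
\]
If $G$ is zero-sum, then $\oint\omega=0$ and the claim follows. In general write $\rho_{kl}=\rho(\z_k,\z_l)$. It suffices to prove that
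\begin{equation}\label{eq:circ}
\Big|\oint\omega\Big|\le\sum_k\rho_{k-1,k}+4\gamma\sum_{\{k,l\}}\frac{\rho_{kl}}{|k-l|^2}+\frac\lambda{N^4}\sum_k\|\z_k-\z_0\|^2 .
\end{equation}

Let $h=\gamma/(100N^5)$. Parametrize the polygon so that $\z(t)$ moves linearly from $\z_{k-1}$ to $\z_k$ during the \emph{transition} $[k-h,k+h]$, and equals $\z_k$ on $[k+h,k+1-h]$. We apply Lemma~\ref{lem:struct}(a) and split the pairs $(s,t)$ into three groups.

\paragraph{Part I: pairs with $|s-t|<1/2$.} The short arc between $s$ and $t$ meets at most one transition. If it meets none, the integrand vanishes. Suppose that it meets the $k$-th one. On that arc $\z(t)=\z_{k-1}+\vartheta(t)(\z_k-\z_{k-1})$, where $\vartheta(t)$ is $(t-k+h)/(2h)$ clipped to $[0,1]$. For $t\in\R$ put
\[
\varphi(t)=\big\langle G\big(\z_{k-1}+\vartheta(t)(\z_k-\z_{k-1})\big),\,\z_k-\z_{k-1}\big\rangle+\Gamma\vartheta(t)\|\y_k-\y_{k-1}\|^2 .
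\]
Then $\rho(\z(s),\z(t))=(\vartheta(s)-\vartheta(t))(\varphi(s)-\varphi(t))$. The function $\varphi$ is nondecreasing with total increase $\rho_{k-1,k}$, so $\int_{\R}(\varphi(t+r)-\varphi(t))\,dt=r\rho_{k-1,k}$ for $r>0$. The $k$-th transition therefore contributes at most
\[
\frac\gamma2\cdot2\int_0^{1/2}\min\Big\{1,\frac r{2h}\Big\}\frac{r\rho_{k-1,k}}{r^2}\,dr=\gamma\Big(1+\log\frac1{4h}\Big)\rho_{k-1,k}\le\rho_{k-1,k}.
\]
The last step uses $1/(4h)=2500N^5\log N\le N^7$.

\paragraph{Part II: pairs with $|s-t|\ge1/2$ and neither point in a transition.} If $s\in(k,k+1)$ and $t\in(l,l+1)$, the numerator is $\rho_{kl}$, and $|s-t|\ge\max\{1/2,|k-l|-1\}\ge|k-l|/2$. Each unordered pair occurs twice. The contribution is thus at most $4\gamma\sum_{\{k,l\}}\rho_{kl}/|k-l|^2$.

\paragraph{Part III: the remaining pairs.} The transitions have total length $2hN$, and $\int_{|r|\ge1/2}r^{-2}dr=4$. So the integral of $|s-t|^{-2}$ over these pairs is at most $16hN$. On the polygon,
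\[
\rho\le(\lambda+\Gamma)\cdot4\max_k\|\z_k-\z_0\|^2\le\frac{12\lambda}{\gamma^2}\sum_k\|\z_k-\z_0\|^2 .
\]
The contribution is at most $(96hN\lambda/\gamma)\sum_k\|\z_k-\z_0\|^2$, and $96hN/\gamma\le N^{-4}$. Adding the three parts gives~\eqref{eq:circ}.\qed

\subsection{Proof of Theorem~\ref{thm:inner}}
Each iteration evaluates $F$ at two points of $\Z$, so only the error bound needs proof. Let $\z^\circ=(\x^\circ,\y^\circ)=R(\bar\z)$ and $\hat\z_k=(\hat\x_k,\y_k)$, and define
\[
G(\z)=\big(F_{\x}(\z)+\alpha(\x-\bar\x),\ F_{\y}(\z)\big).
\]
This is a game field with Lipschitz constant $\lambda=2\ell$. It satisfies $\sigma(\z,\z')\ge\alpha\|\x-\x'\|^2$, and it is zero-sum if $F$ is. In both cases of~\eqref{eq:par}, Theorem~\ref{thm:cycle} applies with $\Gamma=\beta/4$, and $\lambda\le\beta/16$.

Matrices act on sequences of vectors through the index, and the inner product of two sequences is the sum of the termwise inner products. Part I below collects properties of $C$. Parts II and III bound the quantity
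\[
\mathcal I=\sum_{k,l=1}^{N-1}M_{kl}\ip{\g_k}{\x_l-\x^\circ}
\]
from below, and Part IV bounds it from above.

\paragraph{Part I.} For a sequence $u$ indexed by $\ZN$, let
\[
\E(u)=\ip{u}{Cu}=\frac{\|u\|^2}N+\sum_{\{k,l\}}\Big(\tfrac12\mathbf 1\{|k-l|=1\}+2c_{kl}\Big)\|u_k-u_l\|^2 .
\]
The weight of the pair $\{k,l\}$ lies between $2c_{kl}$ and $3c_{kl}$. The diagonal entries of $C$ equal a number $\bar c\le1/N+9+8\gamma\pi^2/3\le10$. Hence $C=\bar c(I-C')$, where $C'$ is nonnegative with row and column sums at most $1$, so that $\|C'\|\le1$. It follows that $\|u-C'^\top u\|^2\le2\ip{u}{u-C'^\top u}$, and therefore
\begin{equation}\label{eq:CE}
\|C^\top u\|^2\le20\,\E(u).
\end{equation}

Next, let $\bu_k$, $k\in\ZN$, be points of a convex set, and let $\bn_k$ be a normal vector to the set at $\bu_k$. Since $w$ is circulant, $\sum_{k\ne l}w_{kl}(\bu_k-\bu_l)=0$. Thus
\begin{equation}\label{eq:normal}
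\sum_{k,l}C_{kl}\ip{\bn_k-\bn_0}{\bu_l-\bu_0}=\frac1N\sum_k\ip{\bn_k-\bn_0}{\bu_k-\bu_0}+\sum_{k\ne l}w_{kl}\ip{\bn_k}{\bu_k-\bu_l}\ge0 .
\end{equation}
The same holds with $C^\top$ in place of $C$.

\paragraph{Part II.} Fix a set $A\subseteq\{1,\dots,N-1\}$. Let $\z_k^A=\hat\z_k$ for $k\in A$, and let $\z_k^A=\z^\circ$ for all other $k\in\ZN$. In particular $\z^A_0=\z^\circ$. Define sequences on $\ZN$ by
\[
(\hat\xi_k,\zeta_k)=\z_k^A-\z^\circ,\qquad(\phi_k,\chi_k)=G(\z^A_k)-G(\z^\circ).
\]
Also let $\xi_k=\x_k-\x^\circ$ and $\g_k^A=\g_k$ for $k\in A$, and let both be zero otherwise. Put
\[
S=\sum_{\{k,l\}}c_{kl}\,\sigma(\z_k^A,\z_l^A)+\frac1N\sum_k\sigma(\z_k^A,\z^\circ)\ \ge\ \frac\alpha N\|\hat\xi\|^2 .
\]
We prove four inequalities.

First, expand $\ip{\phi}{C\hat\xi}+\ip{\chi}{C^\top\zeta}$ using~\eqref{eq:C}. The weights $\mathbf 1\{l=k-1\}$ produce the left side of~\eqref{eq:cycle} for the points $\z_k^A$, because the constant $G(\z^\circ)$ cancels around the cycle. The other terms produce $2\sum_{\{k,l\}}c_{kl}\sigma(\z_k^A,\z_l^A)+\frac1N\sum_k\sigma(\z_k^A,\z^\circ)$. Theorem~\ref{thm:cycle} then gives
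\begin{equation}\label{eq:A}
\ip{\phi}{C\hat\xi}+\ip{\chi}{C^\top\zeta}\ge S-\frac\beta8\E(\zeta)-\frac\lambda{N^4}\big(\|\hat\xi\|^2+\|\zeta\|^2\big).
\end{equation}

Second, by the update of $\y_k$ and by~\eqref{eq:prox}, there are $\bn_k\in\NC_{\Y}(\y_k)$ and $\bn^\circ\in\NC_{\Y}(\y^\circ)$ with
\[
F_{\y}(\hat\x_k,\y_{k-1})+\beta(\y_k-\bar\y)+\bn_k=0,\qquad F_{\y}(\z^\circ)+\beta(\y^\circ-\bar\y)+\bn^\circ=0 .
\]
For $k\in A$ this yields $\chi_k=-\beta\zeta_k-(\bn_k-\bn^\circ)+\e_k$, where $\|\e_k\|\le\ell\|\y_k-\y_{k-1}\|$. Let $\Delta_A=\sum_{k\in A}\|\y_k-\y_{k-1}\|^2$. We apply~\eqref{eq:normal} for $C^\top$, using the pair $(\y^\circ,\bn^\circ)$ at the indices outside $A$, and then~\eqref{eq:CE}:
\begin{equation}\label{eq:B}
\ip{\chi}{C^\top\zeta}\le-\beta\E(\zeta)+\ell\sqrt{20\,\Delta_A\E(\zeta)}\le-\frac\beta2\E(\zeta)+\frac{10\ell^2}\beta\Delta_A .
\end{equation}

Third, Lemma~\ref{lem:struct}(c), applied to each term of $\E(\phi)$, gives $\E(\phi)\le6\lambda S+8\lambda^2\E(\zeta)$. By~\eqref{eq:CE},
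\begin{equation}\label{eq:Cc}
|\ip{\phi}{C(\xi-\hat\xi)}|\le\frac{\E(\phi)}{12\lambda}+60\lambda\|\xi-\hat\xi\|^2\le\frac S2+\frac\beta{16}\E(\zeta)+120\ell\|\xi-\hat\xi\|^2 .
\end{equation}

Fourth, the updates of $\x_k$ and $\g_k$ show that $\g_k-G_{\x}(\hat\z_k)\in\NC_{\X}(\x_k)$. Also $-G_{\x}(\z^\circ)\in\NC_{\X}(\x^\circ)$ by~\eqref{eq:prox}. For $k\in A$ the difference of these two normal vectors is $\g_k-\phi_k$. So~\eqref{eq:normal} gives
\begin{equation}\label{eq:D}
\ip{\g^A}{C\xi}\ge\ip{\phi}{C\xi}.
\end{equation}

We combine \eqref{eq:A}--\eqref{eq:D}, using $\lambda N^{-4}\le\alpha/(4N)$ and $\lambda N^{-4}\|\zeta\|^2\le(\beta/16)\E(\zeta)$. The result is
\begin{equation}\label{eq:layer}
\ip{\g^A}{C\xi}\ge\frac\alpha{4N}\|\hat\xi\|^2+\frac\beta4\E(\zeta)-\frac{10\ell^2}\beta\Delta_A-120\ell\|\xi-\hat\xi\|^2 .
\end{equation}

\paragraph{Part III.} Apply~\eqref{eq:layer} to $A_j=\{k:s_k\ge j\}$, multiply by $2j-1$, and sum over $j\ge1$. Since
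\[
\sum_{j\ge1}(2j-1)\mathbf 1\{k,l\in A_j\}=\min\{s_k,s_l\}^2,
\]
the left sides add up to $\mathcal I$. On the right, each sum over $k\in A_j$ becomes a sum over $1\le k\le N-1$ with weights $s_k^2$.

Write $\zeta^{(j)}$ for the sequence $\zeta$ that belongs to $A_j$. Neighboring pairs have weight at least $4$ in $\E$, and $4\min\{s_{k-1},s_k\}^2\ge s_k^2$ for $2\le k\le N-1$. Hence
\[
\sum_j(2j-1)\E(\zeta^{(j)})\ge\frac1N\sum_{k=1}^{N-1}s_k^2\|\y_k-\y^\circ\|^2+4\|\y_1-\y^\circ\|^2+\sum_{k=2}^{N-1}s_k^2\|\y_k-\y_{k-1}\|^2 ,
\]
where the middle term comes from the pair $\{0,1\}$ with $j=1$. Moreover $10\ell^2/\beta\le\beta/4$ and $\|\y_1-\y_0\|^2\le2\|\y_1-\y^\circ\|^2+2\|\y_0-\y^\circ\|^2$. We conclude that
\begin{equation}\label{eq:low}
\mathcal I\ge\frac1{4N}\sum_{k=1}^{N-1}s_k^2\|\hat\z_k-\z^\circ\|_W^2-\frac{20\ell^2}\beta\|\y_0-\y^\circ\|^2-120\ell\sum_{k=1}^{N-1}s_k^2\|\x_k-\hat\x_k\|^2 .
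\end{equation}

\paragraph{Part IV.} The updates in Algorithm~\ref{alg:inner} imply
\[
\sum_{l=1}^kL_{kl}(\x_l-\x^\circ)=a_k(\bv_k-\x^\circ),\qquad(U^\top\g)_k=\g_k-\mathbf m_k=\frac{\bv_{k-1}-\bv_k}{\eta a_k}.
\]
Since $M=UL$, we obtain
\begin{equation}\label{eq:up}
\mathcal I=\frac1\eta\sum_{k=1}^{N-1}\ip{\bv_{k-1}-\bv_k}{\bv_k-\x^\circ}\le\frac{\|\x_0-\x^\circ\|^2}{2\eta}-\frac1{2\eta}\sum_{k=1}^{N-1}\|\bv_k-\bv_{k-1}\|^2 .
\end{equation}
The projection is nonexpansive and $\x_k\in\X$, so Lemma~\ref{lem:fact} gives
\[
s_k\|\x_k-\hat\x_k\|\le s_k\|\x_k-\tilde\x_k\|=s_kp_k\|\bv_k-\bv_{k-1}\|\le100\|\bv_k-\bv_{k-1}\| .
\]
As $120\cdot10^4\ell\le1/(2\eta)$, the last sum in~\eqref{eq:up} absorbs the last sum in~\eqref{eq:low}. Finally $\sum_ks_k^2\ge(N^3-N)/12\ge N^3/16$. By Jensen's inequality and~\eqref{eq:par},
\[
\|\z^{\rm out}-\z^\circ\|_W^2\le\frac{64}{N^2}\Big(\frac{\|\x_0-\x^\circ\|^2}{2\eta}+\frac{20\ell^2}\beta\|\y_0-\y^\circ\|^2\Big)\le\frac1{25}\|\z_0-\z^\circ\|_W^2 .
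\]
This is the claimed bound.\qed

\subsection{Proof of Theorem~\ref{thm:outer}}
All norms and inner products in this proof are those of $W$. Note that $\nu\le\ell/\beta\le1/2$. By~\eqref{eq:mono} and~\eqref{eq:prox},
\[
\ip{\z-\z'}{R(\z)-R(\z')}\ge(1+\nu)\|R(\z)-R(\z')\|^2 .
\]
So $R$ is $(1+\nu)^{-1}$-Lipschitz, its fixed point is $\z^\star$, and
\begin{equation}\label{eq:firm}
(1+2\nu)\|R(\z)-R(\z')\|^2+\|(R(\z)-\z)-(R(\z')-\z')\|^2\le\|\z-\z'\|^2 .
\end{equation}

Let $\br_t=R(\z_t)-\z_t$, $\e_t=\z_{t+1}-R(\z_t)$ and $\mathbf d_t=\br_{t+1}-\br_t$. Then $\z_{t+1}-\z_t=\br_t+\e_t$ and $R(\z_{t+1})-R(\z_t)=\br_{t+1}+\e_t$. Applying~\eqref{eq:firm} to $\z_{t+1}$ and $\z_t$ and expanding gives
\[
\|\br_{t+1}\|^2+2\ip{\mathbf d_t}{\e_t}+\|\mathbf d_t\|^2+2\nu\|\br_{t+1}+\e_t\|^2\le\|\br_t\|^2 .
\]
We have $2\ip{\mathbf d_t}{\e_t}\ge-\frac12\|\mathbf d_t\|^2-2\|\e_t\|^2$ and $2\|\br_{t+1}+\e_t\|^2\ge\|\br_{t+1}\|^2-2\|\e_t\|^2$. Therefore
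\[
(1+\nu)\|\br_{t+1}\|^2+\tfrac12\|\mathbf d_t\|^2\le\|\br_t\|^2+3\|\e_t\|^2 .
\]
The projection onto the product $\X\times\Y$ is nonexpansive in this norm, and $R(\z_{t+1})-(2\z_{t+1}-\z_t)=\mathbf d_t-\e_t$. The hypothesis thus gives $\|\e_{t+1}\|\le\frac15\|\mathbf d_t-\e_t\|$, so that
\[
4(1+\nu)\|\e_{t+1}\|^2\le\tfrac12\|\mathbf d_t\|^2+\tfrac12\|\e_t\|^2 .
\]
Adding the last two displays shows that $V_t=\|\br_t\|^2+4\|\e_t\|^2$ satisfies $(1+\nu)V_{t+1}\le V_t$.

At the start, $\|\e_0\|\le\|\br_0\|/5$, and $\|\br_0\|\le\|\z_0-\z^\star\|$ by~\eqref{eq:firm}. Hence $V_0\le\frac{29}{25}\|\z_0-\z^\star\|^2$. At the end, $\|\z_T-\z^\star\|\le\|\br_T\|+\|\z_T-\z^\star\|/(1+\nu)$, so $\|\z_T-\z^\star\|\le\frac3{2\nu}\sqrt{V_T}$. The theorem follows.\qed

\section{Proofs for Monotone Games}
\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:inner}, the iterates of Algorithm~\ref{alg:outer} satisfy the hypothesis of Theorem~\ref{thm:outer}. Since $\alpha\le\beta$, that theorem and Lemma~\ref{lem:gap}(a) give
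\[
\Gap(\hat\z)\le\frac{12\ell D^2}{\nu}\sqrt{\frac\beta\alpha}\,(1+\nu)^{-T/2}.
\]
As $\log(1+\nu)\ge\nu/2$, the right side is at most $\epsilon$ for
\begin{equation}\label{eq:T}
T=\left\lceil\frac4\nu\log\left(\frac{12\ell D^2}{\nu\epsilon}\sqrt{\frac\beta\alpha}\right)\right\rceil .
\end{equation}

The number of evaluations is at most $2NT+1$. We have $\sqrt{\kx/\ky}/\Lambda\ge1/2$, so $N=\Theta(\sqrt{\kx/\ky}/\Lambda)$. In the general case $\log N=O(\Lambda)$, and in the zero-sum case $\beta=32\ell$. In both cases $\beta=O(\ell\Lambda^2)$. Since $\alpha=\Theta(\ell/N^2)$,
\[
\frac N\nu=O\Big(\frac{\kx}N+N\Lambda^2\ky\Big)=O\big(\Lambda\sqrt{\kx\ky}\big).
\]
Both $1/\nu$ and $\beta/\alpha$ are bounded by a fixed polynomial in $\kx$, and $\ell D^2/\epsilon\ge1$. The logarithm in~\eqref{eq:T} is therefore $O(\log((\kx+\ky)\ell D^2/\epsilon))$.\qed

\subsection{Proofs of Corollaries~\ref{cor:one}, \ref{cor:none} and~\ref{cor:many}}
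Fix $(\x_0,\y_0)\in\Z$. For Corollary~\ref{cor:one}, add $\epsilon\|\y-\y_0\|^2/(2\Dy^2)$ to $f_2$. This term takes values in $[0,\epsilon/2]$, so an $(\epsilon/2)$-Nash equilibrium of the new game is an $\epsilon$-Nash equilibrium of the original one. The new field is $2\ell$-Lipschitz and $(\mx,\epsilon/\Dy^2)$-monotone. Apply Theorem~\ref{thm:main} with the condition numbers $2\kx$ and $2\ell\Dy^2/\epsilon$, exchanging the players if the second is larger.

For Corollary~\ref{cor:none}, add $\epsilon\|\x-\x_0\|^2/(4\Dx^2)$ to $f_1$ and $\epsilon\|\y-\y_0\|^2/(4\Dy^2)$ to $f_2$. Each term takes values in $[0,\epsilon/4]$. The same argument applies, with the condition numbers $4\ell\Dx^2/\epsilon$ and $4\ell\Dy^2/\epsilon$.

For Corollary~\ref{cor:many}, take $\x=\z_1$ and $\y=(\z_2,\dots,\z_P)$. Then $F$ is a $(\mu_1,\mu_2)$-monotone game field. Each loss is convex in its player's own variable, so the gains from deviation at $\hat\z$ sum to at most $\Gap(\hat\z)$.\qed

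\section{Proof of the Lower Bound}
We prove Theorem~\ref{thm:lower}. After scaling the losses and $\epsilon$, we may assume that $\ell=30$. Then $\mx\le\my\le1/6$. Put
\[
\tau=\big\lfloor\sqrt{\kx/\ky}\big\rfloor,\qquad H=\sum_{j=1}^\tau\frac1j,\qquad\delta=\frac{3\my}{\tau H}\le\frac1{2\tau},\qquad b(q)=\frac1\tau+\sum_{j=1}^\tau\frac{1-q^j}{j^2}.
\]
We have $\tau\ge\frac12\sqrt{\kx/\ky}$ and $H\ge\max\{1,\log(\tau+1)\}\ge\Lambda/3$. Hence
\begin{equation}\label{eq:delta}
1/\delta\ge\Lambda\sqrt{\kx\ky}/540 .
\end{equation}
The proof has three parts: we define a game, show that its equilibrium decays slowly, and hide its coordinates from the algorithm.

\paragraph{Part I.} Let $S$ be the shift on $\R^d$ given by $(S\x)_i=x_{i+1}$, with $x_{d+1}=0$. Define
\[
A=(\mx+\tau^{-2})I+5(2I-S-S^\top),\qquad B=b(S),
\]
and, for a number $\theta>0$ to be chosen,
\[
f_1(\x,\y)=\tfrac12\x^\top A\x+\x^\top B\y-5\theta x_1,\qquad f_2(\x,\y)=\y^\top B\x+\tfrac{1+\my}2\|\y\|^2 .
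\]
The field is $F^0(\x,\y)=(A\x+B\y-5\theta\e_1,\ B\x+(1+\my)\y)$. It is $30$-Lipschitz, since $\|A\|\le22$ and $\|B\|\le1+\pi^2/3$.

To verify~\eqref{eq:mono}, let $u$ be a complex number of modulus $1$ and let $r=|1-u|$. The number
\[
\mathrm{Re}\,b(u)-\frac1\tau=\sum_{j=1}^\tau\frac{|1-u^j|^2}{2j^2}
\]
is nonnegative, and its $j$-th term is at most $\min\{r^2/2,\,2/j^2\}$. It is therefore at most $\tau r^2/2$, and also at most $\int_0^\infty\min\{r^2/2,2/t^2\}\,dt=2r$. Consequently $(\mathrm{Re}\,b(u))^2\le\tau^{-2}+5r^2$, which means that
\[
\begin{pmatrix}\tau^{-2}+5|1-u|^2&\mathrm{Re}\,b(u)\\ \mathrm{Re}\,b(u)&1\end{pmatrix}\succeq0 .
\]
This matrix is the symbol of the quadratic form $\x^\top(A-\mx I)\x+\x^\top(B+B^\top)\y+\|\y\|^2$. By Parseval's identity the form is nonnegative, so $F^0$ is $(\mx,\my)$-monotone.

\paragraph{Part II.} Consider
\[
\varphi(q)=\mx+\tau^{-2}-\frac{5(1-q)^2}q-\frac{b(q)^2}{1+\my}.
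\]
Clearly $\varphi(1)>0$. For $j\le\tau$ we have $1-(1-\delta)^j\ge j\delta/2$, so
\[
b(1-\delta)^2\ge\tau^{-2}+\delta H/\tau=\tau^{-2}(1+3\my)\ge\tau^{-2}(1+\my)^2\ge(1+\my)(\mx+\tau^{-2}),
\]
where the last step uses $\mx\le\my\tau^{-2}$. Thus $\varphi(1-\delta)<0$, and $\varphi$ has a root $q\in(1-\delta,1)$.

For the moment take $d=\infty$, so that the vectors lie in $\ell^2(\mathbb N)$. Let $x_i=\theta q^i$ and $\y=-b(q)\x/(1+\my)$. Then $S\x=q\x$ and $S^\top\x=\x/q-\theta\e_1$. The field at $\z^\infty=(\x,\y)$ therefore equals $(\varphi(q)\x,0)=0$. Choose $\theta$ so that $\|\z^\infty\|=1/2$. The part of $\z^\infty$ beyond the first $k$ coordinates of each block then has norm $q^k/2$.

Now choose a finite $d>K$ with $\kx q^d\le q^K/4$. At the truncation of $\z^\infty$ to $d$ coordinates, the field $F^0$ has norm at most $\ell q^d/2$. By strong monotonicity, the zero $\z^0$ of $F^0$ is within $\kx q^d/2$ of this truncation, and hence within $q^K/4$ of $\z^\infty$. It follows that $\|\z^0\|<1$, and that
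\begin{equation}\label{eq:tail}
\|\z-\z^0\|\ge q^K/4\quad\text{whenever both blocks of $\z$ are supported on the first $K$ coordinates.}
\end{equation}

\paragraph{Part III.} Let $V\in\R^{3d\times d}$ have orthonormal columns $\bv_1,\dots,\bv_d$. On two copies of the unit ball of $\R^{3d}$, consider the losses
\[
f_1(V^\top\x,V^\top\y)+\tfrac{\mx}2\|(I-VV^\top)\x\|^2,\qquad f_2(V^\top\x,V^\top\y)+\tfrac{\my}2\|(I-VV^\top)\y\|^2 .
\]
This game belongs to the class in the theorem, and its equilibrium is $\z^\star=(V\x^0,V\y^0)$, where $\z^0=(\x^0,\y^0)$.

We may assume that the algorithm makes exactly $K$ queries, and we choose $V$ while it runs. When the $k$-th query is made, pick a unit vector $\bv_k$ orthogonal to $\bv_1,\dots,\bv_{k-1}$ and to both blocks of the first $k$ queries. After the output $\hat\z$ is announced, pick the remaining columns orthogonal also to both blocks of all queries and of $\hat\z$. This is possible because $3d\ge d+2(K+1)$.

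After multiplication by $V^\top$, both blocks of the $k$-th query are supported on the first $k-1$ coordinates. Since $A$ is tridiagonal and $B$ is upper triangular, $F^0$ maps such a point to one supported on the first $k$ coordinates. So the $k$-th answer depends only on $\bv_1,\dots,\bv_k$, and all answers are consistent with the final game.

Both blocks of $\hat\z$ are orthogonal to $\bv_{K+1},\dots,\bv_d$. By~\eqref{eq:tail} and Lemma~\ref{lem:gap}(b),
\[
q^K/4\le\|\hat\z-\z^\star\|\le3\kx\sqrt{2\epsilon/\ell}.
\]
Since $q\ge1-\delta\ge e^{-2\delta}$, we get $K\ge\frac1{4\delta}\log\frac{\ell}{288\kx^2\epsilon}$. Together with~\eqref{eq:delta}, this proves the theorem.\qed

\section{Proofs of Technical Lemmas}\label{app:tech}
\subsection{Proof of Lemma~\ref{lem:gap}}
The vector $\e=\ell(\z-\z^+)+F(\z^+)-F(\z)$ lies in $F(\z^+)+\NC_{\Z}(\z^+)$, and $\|\e\|\le2\ell\|\z-\z^+\|$. Hence, for all $\z'\in\Z$,
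\begin{equation}\label{eq:res}
\ip{F(\z^+)}{\z^+-\z'}\le2\ell\|\z-\z^+\|\,\|\z^+-\z'\| .
\end{equation}
The map $\z\mapsto\z^+$ is $2$-Lipschitz and fixes $\z^\star$, so $\|\z-\z^+\|\le3\|\z-\z^\star\|$. This proves~(a).

For~(b), take $\z'=\z^\star$ in~\eqref{eq:res}. The left side is at least $\mx\|\z^+-\z^\star\|^2$, so $\|\z-\z^\star\|\le(1+2\kx)\|\z-\z^+\|$. A projected gradient step lowers $f_1(\cdot,\y)$ by at least $\frac\ell2\|\x-\x^+\|^2$, and lowers $f_2(\x,\cdot)$ by at least $\frac\ell2\|\y-\y^+\|^2$. Hence $\|\z-\z^+\|^2\le2\epsilon/\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:fact}}
The off-diagonal entries of $M$ are negative, and its row sums are
\[
r_l=\frac{s_l^2}N+\sum_{j\in\ZN\setminus\{l\}}w_{lj}\,(s_l^2-s_j^2)_+>0 .
\]
We have $\sum_{j\ne l}1/|j-l|\le3\log N$, and so
\begin{equation}\label{eq:mom}
\sum_{j\ne l}\frac{8\gamma}{|j-l|}\le0.24,\qquad\sum_{j\ne l}w_{lj}|j-l|\le9.24 .
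\end{equation}
Since $(s_l^2-s_j^2)_+\le2s_l|j-l|$ and $s_l\le N/2$, it follows that $r_l\le19s_l$.

A superscript $(k)$ will denote restriction to the indices $k,\dots,N-1$. Each $M^{(k)}$ is strictly diagonally dominant by rows and has nonpositive off-diagonal entries. By the Neumann series it has a nonnegative inverse with positive diagonal. Elimination starting from the last index therefore gives $M=UL$, and $M^{(k)}=U^{(k)}L^{(k)}$ for every $k$. The first diagonal entry of $(M^{(k)})^{-1}$ is $1/L_{kk}$, so $L_{kk}>0$.

From $r=Ua$ we get $r^{(k)}=U^{(k)}a^{(k)}$. Hence $(M^{(k)})^{-1}r^{(k)}=(L^{(k)})^{-1}a^{(k)}$, and the first entry of this vector is $a_k/L_{kk}=p_k$. In particular $p_k>0$.

For the upper bound, fix $k$ and put
\[
\theta=100/s_k,\qquad\psi_l=\min\{1,\theta(l-k+1)_+\}\quad(1\le l\le N-1).
\]
We claim that $(M\psi)_l\ge r_l$ for all $l\ge k$. Since $\psi$ vanishes below $k$, the claim says that $M^{(k)}\psi^{(k)}\ge r^{(k)}$. Multiplying by the nonnegative inverse then gives $p_k\le\psi_k\le\theta$, as required.

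To prove the claim, write
\[
(M\psi)_l=r_l\psi_l+\sum_{1\le j\le N-1,\ j\ne l}\min\{s_l,s_j\}^2\,w_{lj}\,(\psi_l-\psi_j).
\]
If $\psi_l=1$, every term of the sum is nonnegative and we are done. Otherwise $l-k+1<s_k/100$. Then $s_k>100$ and $s_l\ge s_k/2$, so $s_l\ge50$ and $\theta s_l\ge50$.

The terms with $j<l$ are nonnegative. The one with $j=l-1$ is at least $5\theta(s_l-1)^2$, because $w_{l,l-1}\ge5$ and $\psi_l-\psi_{l-1}=\theta$.

For $j>l$ we have $\psi_j-\psi_l\le\theta|j-l|$. This is clear if the cyclic distance $|j-l|$ equals $j-l$. Otherwise the short arc from $l$ to $j$ passes through $0$, and $\theta|j-l|\ge\theta s_l\ge1$. Also $w_{lj}=4\cdot\mathbf 1\{j=l+1\}+8\gamma/|j-l|^2$ for these $j$. By~\eqref{eq:mom}, the terms with $j>l$ sum to at least $-4.24\,\theta s_l^2$. Altogether,
\[
(M\psi)_l\ge\theta\big(5(s_l-1)^2-4.24s_l^2\big)\ge\tfrac12\theta s_l^2\ge25s_l\ge r_l ,
\]
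which proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:struct}}
\paragraph{Reduction to smooth data.} In parts (a) and (c) we may assume that $G$ and the loop are smooth. To see this, first contract the loop, or the two points, toward an interior point of $\Z$, so that they lie in a compact convex subset of the interior. Then convolve $G$ and the loop with smooth probability densities of small support. Convolution preserves Lipschitz constants and monotonicity. It also preserves the property that $G_{\x}(\cdot,\y)$ integrates to zero around closed curves. Both sides of (a) pass to the limit by dominated convergence, because the velocities of the loops and the ratios $\rho(\z(s),\z(t))/|s-t|^2$ are uniformly bounded. Part (c) passes to the limit by continuity.

For smooth $G$, the Jacobian
\[
J=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}
\]
has norm at most $\lambda$, and $J_{11}$ is symmetric. The form $Q(\p,\q)=\frac12\p^\top(J+J^\top)\q$ is positive semidefinite. We write $Q(\p)=Q(\p,\p)$. For $\p=(\p_{\x},\p_{\y})$ let $\p'=(0,\p_{\y})$, so that $Q(\p')\le\lambda\|\p_{\y}\|^2$.

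\paragraph{Part (a).} Identify $t\in\R/N\mathbb Z$ with $e^{2\pi it/N}$, and let $Z=(X,Y)$ be the harmonic extension of the loop to the unit disc $\mathbb D$. By the Poisson formula, $Z$ takes values in the convex hull of the loop. Let $\p=\partial_1Z$, $\q=\partial_2Z$ and $\Sigma=\mathrm{diag}(I,-I)$. With $J$ evaluated at $Z$, Stokes' theorem gives
\[
\oint\omega=\int_{\mathbb D}\big(\q^\top\Sigma J\p-\p^\top\Sigma J\q\big).
\]
The terms containing $J_{11}$ cancel by symmetry. The integrand therefore equals
\begin{align*}
&\q_{\x}^\top(J_{12}+J_{21}^\top)\p_{\y}-\p_{\x}^\top(J_{12}+J_{21}^\top)\q_{\y}+\p_{\y}^\top(J_{22}-J_{22}^\top)\q_{\y}\\
&\qquad=2Q(\q,\p')-2Q(\p,\q')+\p_{\y}^\top(J_{22}-J_{22}^\top)\q_{\y}.
\end{align*}
We have $2|Q(\q,\p')|\le\gamma Q(\q)+\lambda\|\p_{\y}\|^2/\gamma$, and likewise with $\p$ and $\q$ exchanged. The last term is at most $\lambda(\|\p_{\y}\|^2+\|\q_{\y}\|^2)$ in absolute value. By the chain rule, $Q(\p)+Q(\q)=\ip{\nabla(G\circ Z)}{\nabla Z}$. Since $\gamma\le1$, we obtain
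\begin{equation}\label{eq:stokes}
\Big|\oint\omega\Big|\le\gamma\int_{\mathbb D}\ip{\nabla\Phi}{\nabla Z},\qquad\text{where}\quad\Phi=G\circ Z+\frac{2\lambda}{\gamma^2}(0,Y).
\end{equation}

Because $Z$ is harmonic, the last integral depends only on the boundary values of $\Phi$. Indeed, Green's identity and Douglas's formula give
\[
\int_{\mathbb D}\ip{\nabla\Phi}{\nabla Z}=\int_{\partial\mathbb D}\ip{\Phi}{\partial_rZ}=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{\ip{\Phi(e^{ia})-\Phi(e^{ib})}{Z(e^{ia})-Z(e^{ib})}}{|e^{ia}-e^{ib}|^2}\,da\,db .
\]
(In terms of the Fourier coefficients of the boundary values, both of the last two expressions equal $2\pi\sum_{j\in\mathbb Z}|j|\,\hat\Phi_j^{*}\hat Z_j$, with $|j|$ the ordinary absolute value.) Substitute $a=2\pi s/N$ and $b=2\pi t/N$. The numerator becomes $\rho(\z(s),\z(t))\ge0$, and $|e^{ia}-e^{ib}|\ge4|s-t|/N$. So the expression is at most
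\[
\frac\pi8\iint\frac{\rho(\z(s),\z(t))}{|s-t|^2}\,ds\,dt .
\]
Since $\pi/8\le1/2$, part (a) follows from~\eqref{eq:stokes}.

\paragraph{Part (b).} For $s\in[0,1]$ let $\z_s=(\x_s,\y_s)=\z+s(\z'-\z)$, and put
\[
a_s=\ip{G_{\x}(\z_s)}{\x'-\x},\qquad b_s=\ip{G_{\y}(\z_s)}{\y'-\y},\qquad\delta=\lambda\|\y'-\y\|^2 .
\]
The integral in question is $\int_0^1(a_s-b_s)\,ds$, and $\sigma(\z,\z')=a_1-a_0+b_1-b_0$.

Consider the point $\bu=(\x_s,\y')\in\Z$. Monotonicity between $\bu$ and $\z'$ gives $\ip{G_{\x}(\bu)}{\x'-\x}\le a_1$. The Lipschitz bound gives $\ip{G_{\y}(\bu)}{\y'-\y}\le b_s+(1-s)\delta$. Hence
\[
0\le\sigma(\bu,\z)\le s(a_1-a_0)+b_s-b_0+(1-s)\delta .
\]
Integrating over $s$ yields $-2\int_0^1b_s\,ds\le a_1-a_0-2b_0+\delta$. Monotonicity along the segment gives $a_s+b_s\le a_1+b_1$. Adding these two bounds,
\[
\int_0^1(a_s-b_s)\,ds\le(a_1-b_0)+\sigma(\z,\z')+\delta ,
\]
which is part (b).

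\paragraph{Part (c).} Let $\p=\z'-\z$. At each point of the segment from $\z$ to $\z'$ we have $0\preceq J_{11}\preceq\lambda I$. The triangle inequality for the seminorm $\sqrt Q$ then gives
\[
\|J_{11}\p_{\x}\|\le\sqrt{\lambda Q(\p-\p')}\le\sqrt{\lambda Q(\p)}+\lambda\|\p_{\y}\| .
\]
Also $\|J_{12}\p_{\y}\|\le\lambda\|\p_{\y}\|$. The average of $Q(\p)$ over the segment is $\sigma(\z,\z')$. Integrating and using Jensen's inequality, we get
\[
\|G_{\x}(\z')-G_{\x}(\z)\|\le\sqrt{\lambda\sigma(\z,\z')}+2\lambda\|\y'-\y\| .
\]
Squaring proves part (c).\qed

\end{document}
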